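# A Short Proof of Groh's Sum Theorem

Claude

*Autonomous unpublished manuscript*

Let $p$ be a proper, convex, lower semicontinuous functional and $T$ a maximal monotone operator on a real Banach space. We give a short proof that $\partial p+T$ is maximal monotone if $\operatorname{dom}\partial p\subset\operatorname{dom}T$ and $\operatorname{dom}p$ meets the interior of $\operatorname{dom}T$. This known statement contains Groh's nonreflexive sum theorem and does not require $\operatorname{dom}\partial p$ to be closed. One explicit convex functional, estimated by completing two squares, reduces it to the classical case of two subdifferentials.

*Keywords:* Maximal monotone operators, subdifferential, nonreflexive sum theorem, convex majorant

*2020 Mathematics Subject Classification:* 47H05

## 1. Introduction

Among monotone operators, subdifferentials behave particularly well under addition. Let $E$ be a real Banach space, not necessarily reflexive, and let $E'$ be its dual. For a proper convex functional $p\colon E\to(-\infty,+\infty]$ we write

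$$\partial p(x):=\{u\in E'\mid p(x)+\langle u,y-x\rangle\le p(y)\text{ for all }y\in E\}.$$

The following textbook result is the only one quoted in our main proof.

**Theorem 1.1 (Moreau, Rockafellar).** *Let $p,q\colon E\to(-\infty,+\infty]$ be proper, convex, and lower semicontinuous.*

(*a*) *The operator $\partial p$ is maximal monotone.*

(*b*) *If $\operatorname{dom}p\cap\operatorname{int}\operatorname{dom}q\neq\varnothing$, then $\partial p+\partial q=\partial(p+q)$. By (a), this sum is maximal monotone.*

Part (*a*) is proved in [10]. For (*b*) see [9], and recall that $q$ is continuous on the interior of its domain [8].

In a reflexive space, the sum of any two maximal monotone operators is maximal monotone once the domain of one meets the interior of the domain of the other [11]. Recent preprints of Yang [17] and Boţ [2] give counterexamples in nonreflexive spaces. The subject of this note is the following positive result.

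**Theorem 1.2 (Groh [6, Theorem 1.6]).** *Let $p\colon E\to(-\infty,+\infty]$ be proper, convex, and lower semicontinuous, and let $T\colon E\to\mathfrak P(E')$ be maximal monotone. If $\operatorname{cl}\operatorname{dom}p\subset\operatorname{int}\operatorname{dom}T$ and $\operatorname{dom}\partial p$ is closed, then $\partial p+T$ is maximal monotone.*

We prove it under weaker hypotheses.

**Theorem 1.3.** *Let $p\colon E\to(-\infty,+\infty]$ be proper, convex, and lower semicontinuous, and let $T\colon E\to\mathfrak P(E')$ be maximal monotone. If*

$$\operatorname{dom}\partial p\subset\operatorname{dom}T\qquad\text{and}\qquad\operatorname{dom}p\cap\operatorname{int}\operatorname{dom}T\neq\varnothing,$$

*then $\partial p+T$ is maximal monotone.*

Theorem 1.2 is a special case, since there $\operatorname{dom}p$ is nonempty and $\operatorname{dom}\partial p\subset\operatorname{dom}p\subset\operatorname{int}\operatorname{dom}T$.

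Our contribution is the proof, as the statement of Theorem 1.3 is known. The case $\operatorname{dom}T=E$ is due to Verona and Verona [13, Corollary 2.9(a)], and the whole theorem is contained in a result of Yao [18, Corollary 3.5]. Yao later removed the inclusion between the domains [19, Corollary 3.4], compare also [15]. We do not reprove that extension.

Groh's argument uses both parts of Theorem 1.1. It also needs the Brøndsted–Rockafellar density theorem, a normal cone argument, and the representation of $T$ by support functionals. Finally, it needs the weak\* compactness of the values of $T$ and its upper semicontinuity on $\operatorname{int}\operatorname{dom}T$, which rest on local boundedness and the Banach–Alaoglu theorem. Voisei [16, Theorem 5.10 and Remark 5.11] obtains Theorem 1.2 from a normal cone argument, a maximality criterion for representable operators, and a duality theorem for Fitzpatrick functions on $E\times E'$. The proofs in [18] and [14, Theorem 2.14] combine Voisei's criterion with the theory of operators of type (FPV) or of regular operators.

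We use none of these additional tools. The proof has two steps. In Section 2 we construct a convex functional $q$ that majorizes $\langle g,y\rangle$ for $g\in Ty$ and whose slopes at the origin are controlled by $T$. In Section 3 we observe that if $(0,0)$ is monotonically related to $\partial p+T$, then it is monotonically related to $\partial p+\partial q$, so that Theorem 1.1 applies. Section 4 is a supplement on Groh's variant for operators that need not be maximal, and is not needed for Theorems 1.2 and 1.3.

Two ideas are borrowed. Forming a convex functional as a supremum over the graph of $T$ is the method of Fitzpatrick [5], and of Borwein and Fitzpatrick in their proof of local boundedness [1]. Comparison with an auxiliary convex functional occurs, for multiples of the norm, in the work of Verona and Verona [13, 14], and, for support functionals, in Simons' strong maximality [12]. We have not seen the functional (2) below in the literature.

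We close with notation. The power set of $E'$ is $\mathfrak P(E')$. For $T\colon E\to\mathfrak P(E')$ we put $\operatorname{dom}T:=\{y\mid Ty\neq\varnothing\}$ and $\operatorname{gra}T:=\{(y,g)\mid g\in Ty\}$, and for a functional, $\operatorname{dom}p:=\{y\mid p(y)<\infty\}$. A pair $(x,f)$ is *monotonically related* to $T$ if $\langle g-f,y-x\rangle\ge0$ for all $(y,g)\in\operatorname{gra}T$. A monotone operator is maximal exactly when its graph contains every such pair.

## 2. The Majorant of an Operator

**Lemma 2.1.** *Let $T\colon E\to\mathfrak P(E')$ be monotone with nonempty graph. Then there is a proper, convex, lower semicontinuous $q\colon E\to(-\infty,+\infty]$ with the following properties.*

(*i*) *$q(0)\le0$, and $q(z)\ge\langle g,z\rangle$ for all $(z,g)\in\operatorname{gra}T$.*

(*ii*) *If $(w,h)\in\operatorname{gra}T$, then $q(tw)<\infty$ for $0<t<1$, and*

$$\limsup_{t\to0^+}\frac{q(tw)}{t}\le\langle h,w\rangle.$$

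**Proof.** For $(z,g)\in\operatorname{gra}T$ put $s=s(z,g):=\max\{\langle g,z\rangle,0\}$ and

$$q_{z,g}(y):=(1+s)\big(\langle g,y\rangle+\|y\|^2-\|z\|^2\big)-s^2.\tag{1}$$

These functionals are convex and continuous, so

$$q:=\sup_{(z,g)\in\operatorname{gra}T}q_{z,g}\tag{2}$$

is convex, lower semicontinuous, and nowhere $-\infty$.

(*i*) Clearly $q_{z,g}(0)\le0$. Hence $q(0)\le0$, and $q$ is proper. Since $s\langle g,z\rangle=s^2$, we have $q(z)\ge q_{z,g}(z)=\langle g,z\rangle$.

(*ii*) Fix $(w,h)\in\operatorname{gra}T$ and $0<t<1$, and put $c_t:=\langle h,w\rangle+t\|h\|^2+t\|w\|^2$. For every $(z,g)\in\operatorname{gra}T$, the inequality $\langle h-g,w-z\rangle\ge0$ gives

$$\langle g,w\rangle\le\langle h,w\rangle+s+\|h\|\,\|z\|.\tag{3}$$

As $t\|h\|\,\|z\|-\|z\|^2\le t^2\|h\|^2$, it follows that

$$\langle g,tw\rangle+\|tw\|^2-\|z\|^2\le t(c_t+s).$$

We insert this into (1) and maximize the resulting quadratic in $s$:

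$$\begin{aligned}q_{z,g}(tw)&\le t(1+s)(c_t+s)-s^2\\&=tc_t+t(1+c_t)s-(1-t)s^2\\&\le tc_t+\frac{t^2(1+c_t)^2}{4(1-t)}.\end{aligned}$$

The last expression does not depend on $(z,g)$, so it bounds $q(tw)$. Since $c_t\to\langle h,w\rangle$ as $t\to0^+$, both assertions follow. □

Formula (1) can be read off from (3). The terms $-s^2$ and $-\|z\|^2$ absorb the two error terms in (3), while the factor $1+s$ and the term $\|y\|^2$ restore the value $\langle g,z\rangle$ at $y=z$.

## 3. The Sum Problem

**Proof of Theorem 1.3.** The operator $\partial p+T$ is monotone. Let $(x,f)$ be monotonically related to it. Replacing $p$ by $p(x+\cdot)-\langle f,\cdot\rangle$ and $T$ by $T(x+\cdot)$ preserves the hypotheses, so we may take $(x,f)=(0,0)$. Thus

$$\langle u+g,y\rangle\ge0\quad\text{whenever }u\in\partial p(y)\text{ and }g\in Ty,\tag{4}$$

and we must show that $0\in\partial p(0)+T(0)$.

Let $q$ be given by Lemma 2.1. Pick $a\in\operatorname{dom}p\cap\operatorname{int}\operatorname{dom}T$, and then $t\in(0,1)$ so close to $1$ that $a/t\in\operatorname{int}\operatorname{dom}T$. By (*ii*), $q$ is finite on the set $t\operatorname{dom}T$, which is a neighbourhood of $a$. Hence $\partial p+\partial q$ is maximal monotone by Theorem 1.1.

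Let $u\in\partial p(y)$ and $v\in\partial q(y)$. Since $\operatorname{dom}\partial p\subset\operatorname{dom}T$, there is some $g\in Ty$. By (*i*) and (4),

$$\langle u+v,y\rangle\ge\langle u,y\rangle+q(y)-q(0)\ge\langle u+g,y\rangle\ge0.\tag{5}$$

So $(0,0)$ is monotonically related to $\partial p+\partial q$. By maximality there is $v_0\in\partial q(0)$ with $-v_0\in\partial p(0)$.

In particular $0\in\operatorname{dom}\partial p\subset\operatorname{dom}T$, so $q(0)=0$ by (*i*). For every $(w,h)\in\operatorname{gra}T$, the subgradient inequality and (*ii*) now yield

$$\langle v_0,w\rangle\le\limsup_{t\to0^+}\frac{q(tw)}{t}\le\langle h,w\rangle.$$

This says that $(0,v_0)$ is monotonically related to $T$. Therefore $v_0\in T(0)$, and $0=-v_0+v_0\in\partial p(0)+T(0)$. □

**Remark 3.1.** Even Theorem 1.1 (*a*) can be replaced by a direct use of Ekeland's principle [4]. Compare [7] for the device of adding a slack function.

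Put $F:=p+q+\|\cdot\|^2$. This functional is bounded below, because $p+q$ has a continuous affine minorant. The sum rule and the computation (5), with $q+\|\cdot\|^2$ in place of $q$, show that $\langle y',y\rangle\ge\|y\|^2$ for all $y'\in\partial F(y)$. Ekeland's principle gives points $y_n$ that minimize $F+\frac1n\|\cdot-y_n\|$ and satisfy $F(y_n)\le\inf F+\frac1n$. By the sum rule, $\partial F(y_n)$ has an element of norm at most $\frac1n$, so $\|y_n\|\le\frac1n$. Lower semicontinuity gives $F(0)=\inf F$, and hence $0\in\partial F(0)=\partial p(0)+\partial q(0)$.

## 4. Operators Continuous on Segments

Groh deduces Theorem 1.2 from a variant in which continuity and compactness assumptions replace maximality and interiority. For completeness we show that comparison with $\partial p+\partial q$ shortens this proof too. The normal cone step and the passage along a segment are taken from [6].

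**Theorem 4.1 (Groh [6, Theorem 3.4]).** *Let $p\colon E\to(-\infty,+\infty]$ be proper, convex, and lower semicontinuous, with $\operatorname{dom}\partial p$ closed. Let $T\colon E\to\mathfrak P(E')$ be monotone with convex, weak\* compact values, and let $D:=\operatorname{cl}\operatorname{dom}p\subset\operatorname{dom}T$. If the restriction of $T$ to each segment in $D$ is norm-to-weak\* upper semicontinuous, then $\partial p+T$ is maximal monotone.*

**Proof.** As before, we assume (4) and show that $0\in\partial p(0)+T(0)$. Since $\operatorname{dom}\partial p$ is closed and is dense in $\operatorname{dom}p$ by [3], it equals $D$.

Let $\delta_D$ be $0$ on $D$ and $+\infty$ elsewhere. Given $n\in\partial\delta_D(y)$, choose $u\in\partial p(y)$ and $g\in Ty$. Then $u+\lambda n\in\partial p(y)$ for all $\lambda>0$, so (4) forces $\langle n,y\rangle\ge0$. As $\partial\delta_D$ is maximal monotone, $0\in D$.

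Put $q(y):=\max_{g\in T(0)}\langle g,y\rangle$. This functional is finite, convex, and lower semicontinuous, and $\partial q(0)=T(0)$ by weak\* separation. Let $u\in\partial p(y)$ and $v\in\partial q(y)$. For $0<t<1$ we have $ty\in D$, so we can choose $u_t\in\partial p(ty)$ and $g_t\in T(ty)$. Monotonicity of $\partial p$ and (4) give

$$-\langle u,y\rangle\le-\langle u_t,y\rangle\le\langle g_t,y\rangle.$$

Upper semicontinuity on $[0,y]$ yields $\limsup_{t\to0^+}\langle g_t,y\rangle\le q(y)\le\langle v,y\rangle$. Hence $\langle u+v,y\rangle\ge0$, and Theorem 1.1 gives $0\in\partial p(0)+\partial q(0)=\partial p(0)+T(0)$. □

## References

Where an arXiv identifier is given, theorem numbers refer to that version.

[1] J. M. Borwein, S. Fitzpatrick: Local boundedness of monotone operators under minimal hypotheses, Bull. Austral. Math. Soc. 39 (1989) 439–441.

[2] R. I. Boţ: Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator, arXiv:2609.13906 (2026).

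[3] A. Brøndsted, R. T. Rockafellar: On the subdifferentiability of convex functions, Proc. Am. Math. Soc. 16 (1965) 605–611.

[4] I. Ekeland: On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[5] S. Fitzpatrick: Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988) 59–65.

[6] K. Groh: On monotone operators and forms, J. Convex Analysis 12 (2005) 417–429.

[7] M. Ivanov, N. Zlateva: Maximal monotonicity of the subdifferential of a convex function: a direct proof, arXiv:1608.08861 (2016).

[8] R. R. Phelps: Convex Functions, Monotone Operators and Differentiability, 2nd Ed., Lecture Notes in Mathematics 1364, Springer (1993).

[9] R. T. Rockafellar: Extension of Fenchel's duality theorem for convex functions, Duke Math. J. 33 (1966) 81–89.

[10] R. T. Rockafellar: On the maximal monotonicity of subdifferential mappings, Pacific J. Math. 33 (1970) 209–216.

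[11] R. T. Rockafellar: On the maximality of sums of nonlinear monotone operators, Trans. Am. Math. Soc. 149 (1970) 75–88.

[12] S. Simons: From Hahn–Banach to Monotonicity, 2nd Ed., Lecture Notes in Mathematics 1693, Springer (2008).

[13] A. Verona, M. E. Verona: Regular maximal monotone operators and the sum theorem, J. Convex Analysis 7 (2000) 115–128.

[14] M. E. Verona, A. Verona: On the regularity of maximal monotone operators and related results, arXiv:1212.1968 (2012).

[15] A. Verona, M. E. Verona: On Rockafellar's sum theorem in general Banach spaces, J. Convex Analysis 29 (2022) 381–390.

[16] M. D. Voisei: The sum and chain rules for maximal monotone operators, Set-Valued Anal. 16 (2008) 461–476; arXiv:math/0609296.

[17] W. Yang: Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification, arXiv:2609.10487 (2026).

[18] L. Yao: The sum of a maximal monotone operator of type (FPV) and a maximal monotone operator with full domain is maximal monotone, Nonlinear Anal. 74 (2011) 6144–6152; arXiv:1005.2247.

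[19] L. Yao: Maximality of the sum of the subdifferential operator and a maximally monotone operator, arXiv:1406.7664 (2014).
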